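\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xs}{x^\star}

\title{Averaged Block Kaczmarz with Residual History:\\ Filtering Corrupted Rows in $O(\log n)$ Matrix--Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile Kaczmarz methods solve an $m\times n$ linear system in which a constant fraction of the right-hand side has been corrupted, and their averaged block version does so at a dimension-free rate. These methods trust the matrix. When entire equations can be replaced, the known fast algorithms use spectral filters, which run a block power method afresh after every change of the weights.

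We show that one nonlinear averaged block iteration, acting on a single vector, suffices if each row keeps a weight recording its past residuals. It filters a constant fraction of adversarial rows in $O(\log n)$ matrix--vector products, the cost of one run of the power method. A quantile block method then converges at the dimension-free rate. On Gaussian systems with $m=O(n)$ and a fraction $\beta$ of corrupted rows, the overhead is $O(\log n/\log(1/\beta))$ products, and we prove a matching lower bound. We also obtain robust mean estimation within one logarithmic factor of linear time. The main difficulty is that the weights depend on the vector being iterated. We overcome it with an estimate in a Sobolev space of order slightly above one.
\end{abstract}

\section{Introduction}

Consider a consistent overdetermined system with $m$ equations and solution $\xs\in\R^n$. An adversary inspects it and replaces up to $\beta m$ equations, and we must recover $\xs$ from the resulting system $Ax=b$. When only entries of $b$ are changed, the QuantileABK method of Cheng, Jarman, Needell and Rebrova \cite{CJNR} does this very efficiently. It averages the Kaczmarz updates of all rows whose residuals lie below a quantile and takes a long step in that direction. On tall random systems, each iteration costs two matrix--vector products and reduces the error by a constant factor.

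In this paper the adversary may also change the rows of $A$. This models, for example, a sensor whose position is recorded wrongly, or a poisoned training example. The guarantee of \cite{CJNR} does not survive such changes. Its hypothesis compares a restricted smallest singular value with $\norm{A}$, and if the adversary inserts $\beta m$ copies of one unit row, that hypothesis forces $\beta<n^{-2/3}$.

Two passages of \cite{CJNR} nevertheless suggest a way forward. The first is the experiment in its Section 4.3, where the averaged method escapes from a corrupted hyperplane that is repeated $250$ times and traps the projective method. The step size there is $10$, and at most $875$ rows are accepted. While the repeated rows are accepted, the linear part of the update therefore has an eigenvalue at most $1-2500/875<-1$. Long steps make a coherent group of rows unstable, and the instability shows in the residuals of that group. The second passage is the closing proposal to judge each row by the history of its residuals. We combine these ideas: the iteration amplifies every direction in which the rows are too coherent, and rows lose weight permanently when their residuals become large.

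\begin{theorem}[Informal version of Theorems \ref{thm:gauss} and \ref{thm:lower}]
Take a system with $m\ge Cn$ Gaussian rows, and replace a small constant fraction of its equations arbitrarily. With high probability, Algorithm \ref{alg:solve} reaches relative error $\varepsilon$ using
\[
O\bigl(\log n+\log(1/\varepsilon)\bigr)
\]
matrix--vector products and $O(m+n)$ working memory. No method that accesses $A$ through such products, and tolerates exponentially small noise, can avoid the term $\log n$ when $m=O(n)$.
\end{theorem}

The main ingredient is a filtering theorem for arbitrary matrices (Theorem \ref{thm:screen}). Filtering is a basic step in high-dimensional robust statistics, so this theorem also has uses outside linear systems.

\subsection{Organization}
Sections \ref{sec:notation} and \ref{sec:background} give notation and background, and Section \ref{sec:results} states the results. The algorithms are in Section \ref{sec:method} and all proofs are in Section \ref{sec:theory}. Section \ref{sec:conclusion} discusses limitations and open questions.

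\subsection{Notation}\label{sec:notation}
The rows of $A\in\R^{m\times n}$ are $a_1,\dots,a_m$, and $A_S$ consists of the rows indexed by $S\subseteq[m]$. We write $\norm{\cdot}$ for the Euclidean and operator norms and $\norm{\cdot}_F$ for the Frobenius norm. The unknown set of uncorrupted rows is $G$. The median $Q(x)$ is the $\lceil m/2\rceil$-th smallest of the numbers $|\ip{a_i}{x}-b_i|$. A \emph{product} is a multiplication of $A$ or $A^\top$ by one vector. We work in real arithmetic. The letters $c,C$ denote positive absolute constants whose values may change.

For weights $w\in[0,1]^m$ we put $M(w)=\sum_i w_ia_ia_i^\top$. Since $\operatorname{diag}(\sqrt w)A$ has squared norm $\norm{M(w)}$, all real numbers $c_i$ satisfy
\begin{equation}\label{eq:basic}
\Bigl\|\sum_i w_ic_ia_i\Bigr\|^2\le\norm{M(w)}\sum_i w_ic_i^2 .
\end{equation}

\subsection{Background \& Related Work}\label{sec:background}

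\subsubsection{Quantile Kaczmarz Methods}
Haddock, Needell, Rebrova and Swartworth \cite{HNRS} made randomized Kaczmarz \cite{SV} robust to corruptions in $b$ by comparing residuals with a quantile. Steinerberger \cite{St} gave deterministic conditions for convergence, and \cite{CJNR} gained a factor of order $n$ in the rate by averaging. Recent work treats streaming data \cite{BCC} and dense noise \cite{SR}. Shvaiko, Huang and Rebrova \cite{SHR} use residual history to set aside persistently unreliable equations. In all of these papers the corruption is confined to $b$.

\subsubsection{Spectral Filtering}
Corrupted rows are a standard subject in robust statistics. The filtering approach \cite{KLS,DKK} seeks weights that keep most uncorrupted rows and satisfy $\norm{M(w)}\le C\norm{A_G}^2$. Its usual invariant, which we also use, is that uncorrupted rows lose no more weight than corrupted ones. Pensia, Jog and Loh \cite{PJL} showed that one can filter the rows first and then apply an estimator that resists corruptions in $b$. We follow the same two-stage plan.

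Removing one eigendirection at a time can take $\Omega(n)$ rounds. Nearly linear time was reached with packing semidefinite programs \cite{CDG}, matrix multiplicative weights \cite{DHL}, and high powers of the covariance matrix \cite{DKKLT,DKPP}. The last three papers are the closest to ours. Their analyses use at least logarithmically many rounds, and each round applies a matrix polynomial of logarithmic degree to logarithmically many fresh random vectors. This amounts to at least order $\log^3n$ products. We know of no earlier filter that uses $O(\log n)$.

Nearly linear time algorithms for robust regression appear in \cite{CAT,JLST,ABCS}. For Gaussian rows with covariance condition number $\kappa$, the result of \cite{ABCS} assumes $\beta\kappa\le c$, uses $\widetilde O(n/\beta^4)$ rows, and takes time $\widetilde O(mn\sqrt\kappa/\beta)$. These papers obtain statistical rates under random noise, and \cite{JLST,ABCS} are accelerated in $\kappa$. We pursue neither feature. Our subject is the dependence of the cost on the dimension.

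\subsubsection{Other Tools}
Bourdaud and Meyer \cite{BM}, and Oswald \cite{Os}, showed that $f\mapsto|f|$ is bounded on the Sobolev space $H^s$ for $1<s<3/2$. Lemma \ref{lem:comp} is a form of their result, and we include a short proof. Our lower bound adapts the information-theoretic method that Simchowitz, El Alaoui and Recht \cite{SER} developed for eigenvectors. The hard instance hides the solution by matching a conditional moment, as in \cite{DKS}.

\subsection{Summary of Main Results}\label{sec:results}
The first theorem makes no probabilistic assumption on $A$. The probability refers to the random choices of the algorithm.

\begin{theorem}[Filtering]\label{thm:screen}
There is an absolute constant $\Lambda_0\ge3$ with the following property. Let $\beta,\delta\in(0,1)$, $\sigma>0$, $\lambda_0\ge1$ and $\Lambda\ge\Lambda_0$. Suppose that $\norm A^2\le\lambda_0\sigma^2$, and that $\norm{A_G}\le\sigma$ for a set $G$ of at least $(1-\beta)m$ rows. Then Algorithm \ref{alg:screen} uses at most
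\begin{equation}\label{eq:count}
C\,\frac{\log(2n\lambda_0/(\beta\delta))}{\log\Lambda}
\end{equation}
products, with $O(m+n)$ further operations per product. With probability at least $1-\delta$, its output $w\in[0,1]^m$ satisfies
\begin{equation}\label{eq:good}
\norm{M(w)}\le\Lambda\sigma^2,\qquad\sum_{i\in G}(1-w_i)\le2\beta m .
\end{equation}
\end{theorem}

If the rows have unit norm and $\beta\le1/2$, then $\norm A^2\le m$ and $\sigma^2\ge|G|/n$. In this case one can always take $\lambda_0=2n$.

\begin{theorem}[General systems]\label{thm:main}
Let $A,G,\beta,\delta,\sigma,\lambda_0$ be as in Theorem \ref{thm:screen}. Suppose that $s>0$ and
\[
\norm{A_Sx}\ge s\norm x\qquad\text{for all $x\in\R^n$ and all $S\subseteq G$ with $|S|\ge m/4$.}
\]
Put $\kappa=\sigma^2/s^2$ and $\Lambda=1/(64\beta\kappa)$, and assume that $\Lambda\ge\Lambda_0$. With probability at least $1-\delta$, the iterates of Algorithm \ref{alg:solve} satisfy
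\[
\norm{x_k-\xs}^2\le\Bigl(1-\frac1{32\kappa}\Bigr)^k\norm{x_0-\xs}^2+\frac{74}{s^2}\norm{A_G\xs-b_G}^2
\]
simultaneously for all $b$, $\xs$, $x_0$ and $k$. Computing $x_k$ takes $2k$ products in addition to \eqref{eq:count}.
\end{theorem}

The last term vanishes when the uncorrupted equations are exact. The rate and the admissible $\beta$ depend only on the uncorrupted rows. The condition on $\beta$ has the form $\beta\kappa\le c$, whereas that of \cite{CJNR} has the form $\beta\kappa^2\le c$.

\begin{theorem}[Gaussian systems]\label{thm:gauss}
Take a consistent system with $m\ge Cn$ independent rows, uniform on the unit sphere. Let an adversary replace at most $cm$ equations by arbitrary equations, scaled so that their rows have norm at most one. With probability at least $1-1/n-Ce^{-cm}$, after $O(\log n)$ initial products, Algorithm \ref{alg:solve} satisfies $\norm{x_k-\xs}^2\le(1-c)^k\norm{x_0-\xs}^2$ for every $k$.
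\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $m\ge n$ and $\beta,\eta\in(0,1/2]$. There is a random system with $\norm\xs=1$ and the following properties.
\begin{enumerate}
\item Before corruption, the matrix has independent $N(0,1)$ entries, and the errors $\ip{a_i}{\xs}-b_i$ are independent $N(0,\eta^2)$ variables.
\item Each row is corrupted independently with probability at most $\beta/2$, and $b$ is unchanged.
\item Any randomized algorithm that reads $b$ and uses $N$ adaptively chosen products finds a point within distance $1/2$ of $\xs$ with probability at most
\[
\frac{9(1+\log(1/\eta))}{n}\Bigl(\frac{Cm}{\beta^3n}\Bigr)^N .
\]
\end{enumerate}
\end{theorem}

Fix a large constant ratio $m/n$, and let $n^{-1/2}\le\beta\le c$ and $e^{-\sqrt n}\le\eta\le c$. With high probability these systems satisfy the hypotheses of Theorem \ref{thm:main} with $\kappa=O(1)$ and $\lambda_0=O(\beta^{-3})$; see Remark \ref{rem:match}. For large $n$, the number of products needed to solve them to accuracy $1/2$ is therefore
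\[
\Theta\Bigl(\frac{\log n}{\log(1/\beta)}\Bigr).
\]

\begin{corollary}[Robust mean estimation]\label{cor:mean}
Let $y_1,\dots,y_m\in\R^n$ and $1/m\le\beta\le1/36$. Suppose that a set $G$ of at least $(1-\beta)m$ points has mean $\bar y$ and satisfies $\sum_{i\in G}(y_i-\bar y)(y_i-\bar y)^\top\preceq m\sigma^2I$. Given $\beta$, $\sigma$ and $\delta\in(0,1)$, one can find a point within distance $C\sigma\sqrt\beta$ of $\bar y$, with probability at least $1-\delta$, in $O(m(n+L)L)$ operations. Here $L=\log(mn/\delta)$.
\end{corollary}

When $m$ and $1/\delta$ are polynomial in $n$, this running time is $O(mn\log n)$.

\section{Proposed Method}\label{sec:method}

The first stage does not use $b$. It iterates a probe vector $u$ on the homogeneous system, and the weight of row $i$ is the product of $1-\tanh^2r$ over all residuals $r$ that this row has produced. While the residuals are small, the update is approximately $u\leftarrow\alpha M(w)u$. Up to sign, this is the increment of an averaged block Kaczmarz step. The iterations are grouped into epochs, each of which lowers the bound on $\norm{M(w)}$ from $\lambda$ to $\lambda^{19/20}$.

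\begin{algorithm}[ht]
\caption{Screening by Residual History}\label{alg:screen}
\begin{algorithmic}[1]
\Procedure{Screen}{$A,\sigma,\lambda_0,\Lambda,\beta,\delta$}
\State Work with $A/\sigma$ in place of $A$, and set $w=(1,\dots,1)$
\State Set $\lambda_j=\lambda_0^{(19/20)^j}$, $\ K=\min\{j\ge0:\lambda_j\le\Lambda\}$, $\ \zeta=\beta\delta/(4K+4)$
\For{$\lambda=\lambda_0,\dots,\lambda_{K-1}$}
\State Set $\alpha=(2\lambda)^{-1/2}$ and $T=1+\lceil20\log(2n/\zeta^2)/\log\lambda\rceil$
\State Draw $u\sim N(0,(\zeta m/n)I)$
\For{$t=0,\dots,T-1$}
\State $h_i\gets\tanh\ip{a_i}{u}$ for $i\in[m]$
\State $u\gets\alpha\sum_iw_ih_ia_i$
\State $w_i\gets w_i(1-h_i^2)$ for $i\in[m]$
\EndFor
\EndFor
\State\Return $w$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The second stage is a weighted form of QuantileABK. Residuals above the quantile are clipped instead of discarded, in the spirit of Huber's loss and of QuantileSGD \cite{HNRS}. For normalized Gaussian rows $\sigma^2$ is of order $m/n$, so the step is of order $n$ times the average update, as in \cite{CJNR}.

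\begin{algorithm}[ht]
\caption{Averaged Block Kaczmarz with Residual History}\label{alg:solve}
\begin{algorithmic}[1]
\Procedure{HistoryABK}{$A,b,x_0,N,\sigma,\lambda_0,\Lambda,\beta,\delta$}
\State $w\gets\textsc{Screen}(A,\sigma,\lambda_0,\Lambda,\beta,\delta)$
\For{$k=0,\dots,N-1$}
\State Set $r=Ax_k-b$ and $\psi_i=\operatorname{sign}(r_i)\min\{|r_i|,Q(x_k)\}$
\State $x_{k+1}\gets x_k-\frac1{6\sigma^2}\sum_iw_i\psi_ia_i$
\EndFor
\State\Return $x_N$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{remark}
The usual analysis of the power method does not apply, because the weights depend on the starting vector. For instance, if corrupted rows are spread uniformly around a circle, those that keep their weight are nearly orthogonal to the probe. The top remaining eigenvector is then orthogonal to the probe. Earlier filters avoid this dependence by drawing fresh vectors after each change of weights.

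We instead study the derivative of the map from the first probe of an epoch to the last. If a large eigenvalue survives, this derivative grows at nearly the largest possible rate, about $\lambda^{1/2}$ per step. Since the map is bounded, it would have to oscillate rapidly. A bound on derivatives of order $5/4$ limits the oscillation, and allows a mean-square growth rate of only $C\lambda^{2/5}$.
\end{remark}

\section{Theoretical Results}\label{sec:theory}

\subsection{Preliminaries}
For a $2\pi$-periodic function $e$ and a smooth $2\pi$-periodic function $f$, both with values in a Euclidean space, define the seminorms
\[
|e|_*^2=\int_0^{2\pi}\!\!\int_\R\frac{\norm{e(x)-e(y)}^2}{|x-y|^{3/2}}\,dy\,dx,\qquad[f]=|f'|_* .
\]
For every fixed matrix $B$, the definition and Parseval's identity give
\begin{equation}\label{eq:parseval}
[Bf]\le\norm B[f],\qquad[f]^2=c_0\sum_{k\in\mathbb Z}|k|^{5/2}\|\hat f_k\|^2,
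\end{equation}
where $\hat f_k$ are the Fourier coefficients and $c_0>0$ is absolute. The next estimate is linear in $[f]$, however large $f$ is. This is the property we need, and it fails for seminorms with two derivatives.

\begin{lemma}[cf.\ \cite{BM,Os}]\label{lem:comp}
Let $f,\tilde f$ be smooth, real-valued and $2\pi$-periodic.
\begin{enumerate}
\item If $\varphi$ is smooth on an interval $I$ containing the range of $f$, then
\[
[\varphi\circ f]\le C\Bigl(\sup_I|\varphi'|+\int_I|\varphi''|\Bigr)[f].
\]
\item If $|f|,|\tilde f|\le1$, then $[f\tilde f]\le C([f]+[\tilde f])$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with a Hardy inequality. Let $e$ be smooth on $[0,\ell]$ with mean zero, and put $F(x)=x^{-1}\int_0^xe$. By Jensen's inequality,
\[
\int_0^\ell\frac{(e-F)^2}{\sqrt x}\,dx\le\int_0^\ell\!\!\int_0^x\frac{(e(x)-e(y))^2}{x^{3/2}}\,dy\,dx\le\mathcal E:=\int_0^\ell\!\!\int_0^\ell\frac{(e(x)-e(y))^2}{|x-y|^{3/2}}\,dy\,dx .
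\]
Since $F(\ell)=0$ and $xF'=e-F$, integration by parts gives $\int F^2x^{-1/2}=-4\int F(e-F)x^{-1/2}$. By Cauchy--Schwarz, $\int F^2x^{-1/2}\le16\mathcal E$, and so $\int e^2x^{-1/2}\le25\mathcal E$. Adding the same bound at the other endpoint yields
\begin{equation}\label{eq:hardy}
\int_0^\ell\frac{e(x)^2}{\sqrt{\min(x,\ell-x)}}\,dx\le50\,\mathcal E .
\end{equation}

Now fix $\theta\in(\min f,\max f)$ and put $\Omega=\{f>\theta\}$. This is a periodic union of bounded open intervals, and $f'$ has mean zero on each of them. In the integral defining $|f'1_\Omega|_*^2$, pairs with both points in $\Omega$ contribute at most $[f]^2$. Pairs with neither point in $\Omega$ contribute nothing. By symmetry and periodicity, the remaining pairs contribute at most
\[
8\int_{\Omega\cap[0,2\pi]}\frac{f'(x)^2}{\sqrt{\operatorname{dist}(x,\Omega^c)}}\,dx\le400[f]^2,
\]
where we applied \eqref{eq:hardy} to each interval in one period. Thus $|f'1_\Omega|_*\le21[f]$. The first assertion now follows from Minkowski's inequality and the identity
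\[
(\varphi\circ f)'=\varphi'(\min f)\,f'+\int_{\min f}^{\max f}\varphi''(\theta)\,f'1_{\{f>\theta\}}\,d\theta .
\]
For the second, write $4f\tilde f=(f+\tilde f)^2-(f-\tilde f)^2$ and use $\varphi(x)=x^2$ on $[-2,2]$.
\end{proof}

\subsection{General Case}
We first analyze one epoch of Algorithm \ref{alg:screen}, with $\sigma=1$. Fix initial weights $w_0\in[0,1]^m$ with $\norm{M(w_0)}\le\lambda$, where $\lambda\ge1$, and put $\alpha=(2\lambda)^{-1/2}$. For $0\le t<T$ the iteration is
\[
h_{i,t}=\tanh\ip{a_i}{u_t},\qquad u_{t+1}=\alpha\sum_iw_{i,t}h_{i,t}a_i,\qquad w_{i,t+1}=w_{i,t}(1-h_{i,t}^2).
\]
The map $u_0\mapsto u_T$ is smooth, and we denote its Jacobian matrix by $J=J(u_0)$. The first lemma shows that the epoch does little harm to uncorrupted rows.

\begin{lemma}\label{lem:loss}
For every $u_0$ we have $\norm{u_T}^2\le m$ and
\[
\sum_{i\in G}(w_{i,0}-w_{i,T})\le\sum_{i\notin G}(w_{i,0}-w_{i,T})+2\norm{u_0}^2 .
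\]
\end{lemma}

\begin{proof}
The weights decrease, so \eqref{eq:basic} gives
\[
\norm{u_{t+1}}^2\le\alpha^2\lambda\sum_iw_{i,t}h_{i,t}^2=\frac12\sum_i(w_{i,t}-w_{i,t+1}).
\]
This proves the first claim. At step $t$ the rows in $G$ lose total weight at most $\sum_{i\in G}\ip{a_i}{u_t}^2\le\norm{u_t}^2$. Their loss over the epoch is therefore at most $\norm{u_0}^2$ plus half the loss of all rows. Rearranging proves the second claim.
\end{proof}

Next we bound the Jacobian from above.

\begin{lemma}\label{lem:upper}
There is an absolute constant $C_1$ such that, if $u_0\sim N(0,(\zeta m/n)I)$, then
\[
\E\norm J_F^2\le n\zeta^{-1/5}(C_1\lambda)^{4T/5}.
\]
\end{lemma}

\begin{proof}
Let $\xi,\tilde\xi$ be independent $N(0,(\zeta m/n)I)$ vectors. Run the epoch from each point of the curve $u_0(x)=\xi\cos x+\tilde\xi\sin x$, so that all quantities become smooth periodic functions of $x$. Write $w_{i,t}=w_{i,0}p_{i,t}$, where $p_{i,t}=\prod_{j<t}(1-h_{i,j}^2)\in[0,1]$, and put
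\[
r_{i,t}=\ip{a_i}{u_t},\qquad U_t=[u_t],\qquad W_t^2=\sum_iw_{i,0}[p_{i,t}]^2 .
\]
The functions $\tanh$ and $1-\tanh^2$ have bounded first derivatives and integrable second derivatives. The two parts of Lemma \ref{lem:comp} therefore give
\[
[p_{i,t}h_{i,t}]+[p_{i,t+1}]\le C\bigl([p_{i,t}]+[r_{i,t}]\bigr).
\]
The matrix $B=\operatorname{diag}(\sqrt{w_0})A$ does not depend on $x$, and $\norm B\le\sqrt\lambda$. By \eqref{eq:parseval}, $\sum_iw_{i,0}[r_{i,t}]^2\le\lambda U_t^2$. Also, $u_{t+1}$ is the image under $\alpha B^\top$ of the vector with entries $\sqrt{w_{i,0}}\,p_{i,t}h_{i,t}$, and $\norm{\alpha B^\top}\le1$. Hence
\[
U_{t+1}+W_{t+1}\le C\bigl(W_t+\sqrt\lambda\,U_t\bigr).
\]
Since $W_0=0$ and $\lambda\ge1$, we conclude that $[u_T]^2\le(C_1\lambda)^T[u_0]^2$.

Let $\hat u_k$ be the Fourier coefficients of $u_T$. H\"older's inequality, \eqref{eq:parseval} and the bound $\norm{u_T}^2\le m$ give
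\begin{align*}
\frac1{2\pi}\int_0^{2\pi}\norm{u_T'(x)}^2dx=\sum_kk^2\norm{\hat u_k}^2
&\le\Bigl(\sum_k|k|^{5/2}\norm{\hat u_k}^2\Bigr)^{4/5}\Bigl(\sum_k\norm{\hat u_k}^2\Bigr)^{1/5}\\
&\le(C_1\lambda)^{4T/5}\Bigl(\frac{\|\xi\|^2+\|\tilde\xi\|^2}2\Bigr)^{4/5}m^{1/5}.
\end{align*}
For each $x$, the vectors $u_0(x)$ and $u_0'(x)$ are independent and have the law of $\xi$. Since $u_T'(x)=J(u_0(x))u_0'(x)$, the left side has expectation $(\zeta m/n)\E\norm J_F^2$. By Jensen's inequality, the right side has expectation at most $(C_1\lambda)^{4T/5}\zeta^{4/5}m$.
\end{proof}

The lower bound on the Jacobian is deterministic. It uses the fact that the factor $1-\tanh^2$ applied to the weights is the derivative of $\tanh$.

\begin{lemma}\label{lem:lowerJ}
Put $g=\alpha\lambda$, and let $\mu\ge6$ satisfy $\mu^2\ge12g$. For every $u_0$ such that $\alpha\norm{M(w_T)}\ge2\mu$, we have
\[
\norm J^2\ge\mu^{2T+1}/g .
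\]
\end{lemma}

\begin{proof}
\textbf{Step 1: the adjoint recurrence.} Define
\[
H_t=\alpha M(w_t),\qquad\Delta_t=H_t-H_{t+1}=\alpha\sum_iw_{i,t}h_{i,t}^2a_ia_i^\top .
\]
These matrices are positive semidefinite and have norm at most $g$. Regard $w_{i,t}h_{i,t}$ as a function of the residuals $\ip{a_i}{u_j}$, $j\le t$. Its partial derivative is $w_{i,t+1}$ for $j=t$ and $-2w_{i,t}h_{i,t}h_{i,j}$ for $j<t$. Perturbations of the trajectory therefore obey
\[
\dot u_{t+1}=H_{t+1}\dot u_t+\sum_{j<t}E_{t,j}\dot u_j,\qquad E_{t,j}=-2\alpha\sum_iw_{i,t}h_{i,t}h_{i,j}a_ia_i^\top .
\]
By \eqref{eq:basic} and $|h_{i,j}|\le1$, every $z\in\R^n$ satisfies
\begin{equation}\label{eq:E}
\norm{E_{t,j}z}^2\le4g\,z^\top\Delta_tz .
\end{equation}
Let $v$ be a unit top eigenvector of $H_T$. By the chain rule, $J^\top v=y_0$, where $y_T=v$ and $y_j=H_{j+1}y_{j+1}+\sum_{j<t<T}E_{t,j}y_{t+1}$. In terms of $z_j=\mu^{j-T}y_j$, this reads
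\begin{equation}\label{eq:adjoint}
\mu z_j=H_{j+1}z_{j+1}+f_j,\qquad f_j=\sum_{j<t<T}\mu^{j-t}E_{t,j}z_{t+1}.
\end{equation}

\textbf{Step 2: an energy identity.} Put $d_t=z_t-z_{t+1}$ and $V_t=z_t^\top(H_t-\mu I)z_t$. By \eqref{eq:adjoint}, $(H_{t+1}-\mu I)z_{t+1}=\mu d_t-f_t$. Thus
\begin{align}
V_t-V_{t+1}&=z_t^\top\Delta_tz_t+d_t^\top(H_{t+1}-\mu I)d_t+2\ip{d_t}{\mu d_t-f_t}\notag\\
&=z_t^\top\Delta_tz_t+d_t^\top(H_{t+1}+\mu I)d_t-2\ip{d_t}{f_t}\notag\\
&\ge z_t^\top\Delta_tz_t+\frac\mu2\norm{d_t}^2-\frac2\mu\norm{f_t}^2 .\label{eq:energy}
\end{align}

\textbf{Step 3: the history terms.} We have $\sum_{k\ge1}\mu^{-k}\le2/\mu$. Young's convolution inequality and \eqref{eq:E} give
\[
\sum_{t<T}\norm{f_t}^2\le\frac{16g}{\mu^2}\sum_{t<T}z_{t+1}^\top\Delta_tz_{t+1}\le\frac{32g}{\mu^2}\sum_{t<T}\bigl(z_t^\top\Delta_tz_t+g\norm{d_t}^2\bigr).
\]
Summing \eqref{eq:energy}, we obtain
\[
V_0-V_T\ge\Bigl(1-\frac{64g}{\mu^3}\Bigr)\sum_{t<T}z_t^\top\Delta_tz_t+\Bigl(\frac\mu2-\frac{64g^2}{\mu^3}\Bigr)\sum_{t<T}\norm{d_t}^2\ge0,
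\]
because $\mu^3\ge72g$ and $\mu^4\ge144g^2$. It follows that $g\norm{z_0}^2\ge V_0\ge V_T=\norm{H_T}-\mu\ge\mu$. Since $J^\top v=\mu^Tz_0$, the lemma follows.
\end{proof}

We now compare the two bounds.

\begin{proof}[Proof of Theorem \ref{thm:screen}]
Rescale so that $\sigma=1$. If $K=0$ there is nothing to prove. Otherwise, condition on the start of an epoch at which $\norm{M(w_0)}\le\lambda$. Here $\lambda>\Lambda\ge\Lambda_0$. Take $\mu=\alpha\lambda^{19/20}/2$, so that
\[
\mu^2=\lambda^{9/10}/8,\qquad g=\sqrt{\lambda/2},\qquad g/\mu=2\lambda^{1/20}.
\]
Choose $\Lambda_0$ so large that $\mu\ge6$, $\mu^2\ge12g$ and $8C_1^{4/5}\le\lambda^{1/20}$ whenever $\lambda\ge\Lambda_0$. Lemma \ref{lem:lowerJ}, Markov's inequality and Lemma \ref{lem:upper} give
\begin{align*}
\mathbb P\bigl(\norm{M(w_T)}\ge\lambda^{19/20}\bigr)&\le\frac{g\,\E\norm J_F^2}{\mu^{2T+1}}\le2\lambda^{1/20}n\zeta^{-1/5}\bigl(8C_1^{4/5}\lambda^{-1/10}\bigr)^T\\
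&\le2n\zeta^{-1/5}\lambda^{-(T-1)/20}\le\zeta .
\end{align*}
The last inequality is the choice of $T$. With probability at least $1-K\zeta\ge1-\delta/4$, every epoch therefore meets its target, and the output satisfies $\norm{M(w)}\le\lambda_K\le\Lambda$.

The squared norms of the $K$ starting vectors have total expectation $K\zeta m\le\beta\delta m/4$. Their sum is thus at most $\beta m/2$ with probability at least $1-\delta/2$. When both events hold, we sum Lemma \ref{lem:loss} over the epochs. The rows outside $G$ can lose total weight at most $\beta m$, so the rows in $G$ lose at most $2\beta m$.

It remains to count. Each iteration uses two products. Since $K\le1+20\log\log\lambda_0$, epoch $j$ has at most $C\log(2n\lambda_0/(\beta\delta))/\log\lambda_j$ iterations. The numbers $1/\log\lambda_j$, $j<K$, form a geometric progression with sum at most $20/\log\Lambda$. This proves \eqref{eq:count}.
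\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume \eqref{eq:good}; the rest of the argument is deterministic. The hypotheses give $s\le\sigma$ and $\beta\le1/192$. Fix an iteration and write
\[
e=x_k-\xs,\qquad z=\sqrt m\,Q(x_k),\qquad\nu=\norm{A_G\xs-b_G}.
\]
At least $m/4$ rows in $G$ have $|r_i|\le Q(x_k)$, so
\begin{equation}\label{eq:quantile}
s\norm e\le z+\nu .
\end{equation}
Split the update direction $d=\sum_iw_i\psi_ia_i$ into the sum $d_1$ over $G$ and the sum $d_2$ over its complement.

\textbf{Uncorrupted rows.} Since $\norm\psi\le z$, we have $\norm{d_1}\le\sigma z$. The rows in $G$ with $|r_i|\ge Q(x_k)$ have total weight at least $(1/2-3\beta)m\ge15m/32$. Also $\psi_ir_i\ge0$ for every $i$. Hence
\[
\ip e{d_1}\ge\sum_{i\in G}w_i\psi_ir_i-z\nu\ge\tfrac{15}{32}z^2-z\nu .
\]

\textbf{Corrupted rows.} By \eqref{eq:basic}, $\norm{d_2}^2\le\Lambda\sigma^2\beta z^2=s^2z^2/64$. With \eqref{eq:quantile}, this gives $|\ip e{d_2}|\le z(z+\nu)/8$.

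\textbf{Combining the estimates.} We have $\ip ed\ge\frac{11}{32}z^2-\frac98z\nu$ and $\norm d\le\frac98\sigma z$. Therefore
\[
\sigma^2\bigl(\norm{x_{k+1}-\xs}^2-\norm e^2\bigr)\le-\tfrac{61}{768}z^2+\tfrac38z\nu\le-\tfrac1{16}z^2+\tfrac94\nu^2\le-\tfrac1{32}s^2\norm e^2+\tfrac{37}{16}\nu^2 .
\]
Here we used $\frac38z\nu\le\frac1{64}z^2+\frac94\nu^2$, followed by $z^2\ge\frac12s^2\norm e^2-\nu^2$. Iterating this inequality proves the theorem.
\end{proof}

\subsection{Gaussian Case}
We need the following standard estimates; compare \cite[Proposition 1]{HNRS}.

\begin{lemma}\label{lem:random}
Let $Z$ have $m\ge Cn$ independent rows, all uniform on the unit sphere or all $N(0,I/n)$. With probability at least $1-Ce^{-cm}$, we have $\norm Z^2\le Cm/n$, and $\norm{Z_Sx}^2\ge c(m/n)\norm x^2$ for all $x$ and all $S$ with $|S|\ge m/4$.
\end{lemma}

\begin{proof}
The first estimate is the usual norm bound for matrices with independent isotropic subgaussian rows \cite[Theorem 4.6.1]{Ve}, applied to $\sqrt nZ$. For the second, choose $c'>0$ so that each slab $\{a:|\ip ax|\le c'/\sqrt n\}$, $\norm x=1$, has probability at most $1/16$. Slabs have VC dimension $O(n)$. By the Vapnik--Chervonenkis inequality, with probability at least $1-Ce^{-cm}$ none of them contains more than $m/8$ rows. Every $S$ with $|S|\ge m/4$ then has at least $m/8$ rows outside each slab.
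\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Apply Lemma \ref{lem:random} to the matrix before corruption. Whichever rows are replaced, the hypotheses of Theorem \ref{thm:main} hold with $\sigma^2=Cm/n$, $s^2=cm/n$, $\lambda_0=n$, and $\beta$ a small absolute constant. Take $\delta=1/(n+1)$.
\end{proof}

\subsection{Lower Bound}
The notation introduced in this proof is local to it.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Step 1: the instance.} Put $\rho=1-\eta^2$, $\tau=\beta/4$ and $H=\tau^{-3/2}$. Let $\xs=v$ be uniform on the unit sphere, and let the $b_i$ be independent $N(0,\rho)$ variables. If $b_i^2>1/\tau$, set $h_i=0$. Otherwise set $h_i=b_i$ with probability $1-\tau$ and $h_i=-(1-\tau)b_i/\tau$ with probability $\tau$. Given $b$, the $h_i$ are independent, centered and bounded by $H$.

Given $(v,h,b)$, the rows are independent with
\[
a_i\sim N(h_iv,\ I-\rho vv^\top).
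\]
The rows before corruption are $a_i+(b_i-h_i)v$. They have property 1, and property 2 holds because $\mathbb P(h_i\ne b_i)\le2\tau$. The Gaussian norm bound gives $\norm A\le\norm h+3\sqrt m\le2H\sqrt m$, except with probability at most $e^{-m/2}\le1/n$.

\textbf{Step 2: the answers.} We may assume that the algorithm is deterministic and that $N+1<n$. We may also assume that its right queries (to $A$) are orthonormal, and likewise its left queries (to $A^\top$). Append one right query so that the output lies in the span of the right queries. Let $X_k,Y_k$ have as columns the right and left queries among the first $k$. Success implies $\norm{X_{N+1}^\top v}^2\ge3/4$.

Consider query $k$. Write $X=X_{k-1}$, $Y=Y_{k-1}$ and $\omega=X^\top v$, and let $X_\perp,Y_\perp$ be orthonormal bases of the complements. The \emph{new part} of the answer is $Y_\perp^\top Ax$ for a right query $x$, and $X_\perp^\top A^\top y$ for a left query $y$. The rest is determined by earlier answers.

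Condition on $(v,h,b)$ and the past. As usual for adaptive linear observations of a Gaussian vector, the past queries can be treated as fixed. The vectors $X_\perp^\top A^\top y$, as $y$ ranges over an orthonormal basis of the complement of $Y$, are then independent and Gaussian. The Gaussian conditioning formula gives their means $\theta_yv_\perp$ and their common covariance $\Sigma$:
\begin{equation}\label{eq:cond}
v_\perp=X_\perp^\top v,\qquad\theta_y=\frac{\ip y{h-\rho AX\omega}}{1-\rho\norm\omega^2},\qquad\Sigma=I-\frac{\rho\,v_\perp v_\perp^\top}{1-\rho\norm\omega^2}.
\end{equation}

Define a modified experiment $\mathbb P_1$ as follows. It answers truthfully until the first $k$ with $\norm{X_k^\top v}^2>1/2$ or $\norm{AX_{k-1}}>2H\sqrt m$. From that query on, it returns independent standard Gaussian new parts. Let $\mathbb P_0$ return such new parts from the beginning. Let $D_k$ be the relative entropy of $\mathbb P_1$ with respect to $\mathbb P_0$, for $(v,h,b)$ together with the first $k$ answers. Thus $D_0=0$, and only truthful answers increase $D_k$.

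\textbf{Step 3: the growth of information.} For a truthful right query $x$, the new coordinates have means $\theta_y\ip xv$ and variance $1-\gamma$. By \eqref{eq:cond}, $\sum_y\theta_y^2\le36H^2m$ and $0\le\gamma\le\min\{1/2,2\ip xv^2\}$. The conditional relative entropy is therefore at most
\[
\tfrac12\sum_y\bigl(\theta_y^2\ip xv^2+\gamma\bigr)\le19H^2m\ip xv^2 .
\]
For a truthful left query $y$, the matrix $\Sigma$ has one eigenvalue $\eta^2/(1-\rho\norm\omega^2)\in[\eta^2,1]$, and its other eigenvalues equal one. The conditional relative entropy is at most
\[
\tfrac12\theta_y^2+\log(1/\eta)\le4\ip yh^2+16H^2m\norm\omega^2+\log(1/\eta).
\]
The chain rule now gives
\begin{equation}\label{eq:KL}
D_k\le D_{k-1}+19H^2m\,\E_1\norm{X_k^\top v}^2+4\,\E_1\norm{Y_k^\top h}^2+\log(1/\eta).
\end{equation}

Under $\mathbb P_0$, condition on $b$ and the answers. Each of the vectors $\sqrt nX_k^\top v$ and $Y_k^\top h/H$, call it $\xi$, has dimension at most $k$ and satisfies $\E_0e^{\ip t\xi}\le e^{\norm t^2/2}$ for all $t$. Averaging over $t\sim N(0,I/2)$ gives $\E_0e^{\norm\xi^2/4}\le2^{k/2}$. The matrices $X_k,Y_k$ are determined by $b$ and the first $k-1$ answers, so the Donsker--Varadhan inequality yields
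\begin{equation}\label{eq:DV}
n\,\E_1\norm{X_k^\top v}^2\le4(D_{k-1}+k),\qquad\E_1\norm{Y_k^\top h}^2\le4H^2(D_{k-1}+k).
\end{equation}
Put $B_k=D_{k-1}+k+\log(1/\eta)$. By \eqref{eq:KL} and \eqref{eq:DV}, $B_{k+1}\le94H^2(m/n)B_k$. Hence
\[
B_{N+1}\le(1+\log(1/\eta))\bigl(Cm/(\beta^3n)\bigr)^N .
\]
Couple the true and modified experiments until the switch. If the algorithm succeeds and $\norm A\le2H\sqrt m$, then $\norm{X_{N+1}^\top v}^2>1/2$ in the modified experiment. By \eqref{eq:DV} and Markov's inequality, the success probability is at most $(1+8B_{N+1})/n\le9B_{N+1}/n$.
\end{proof}

\begin{remark}\label{rem:match}
If $m\ge Cn$ and $\beta\ge n^{-1/2}$, then with high probability at most $\beta m$ rows of this instance are corrupted. Lemma \ref{lem:random} allows $\sigma^2=Cm$ and $s^2=cm$, Step 1 allows $\lambda_0=O(\beta^{-3})$, and $\norm{A_G\xs-b_G}/s=O(\eta)$. For small $\beta$ and $\eta$, Theorem \ref{thm:main} with $x_0=0$ therefore reaches accuracy $1/2$ in $O(\log n/\log(1/\beta))$ products.
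\end{remark}

\subsection{Mean Estimation}
\begin{proof}[Proof of Corollary \ref{cor:mean}]
We remove the unknown center by taking differences. Draw $k=\lceil CL\rceil$ independent uniform permutations $\pi_1,\dots,\pi_k$ of $[m]$. By Hoeffding's inequality, with probability at least $1-\delta/2$ every $i$ has at most $k/4$ partners $\pi_l(i)$ outside $G$.

Consider the $mk$ rows $a_{il}=y_i-y_{\pi_l(i)}$. At least $(1-2\beta)mk$ of them have both ends in $G$, and these satisfy $\sum a_{il}a_{il}^\top\preceq4km\sigma^2I$. Replace every row of squared norm greater than $4n\sigma^2/\beta$ by zero. Taking traces shows that this affects at most $\beta mk$ rows with both ends in $G$.

Apply Theorem \ref{thm:screen} with corruption fraction $3\beta$, squared norm bound $4km\sigma^2$, $\lambda_0=n/\beta$, $\Lambda=\Lambda_0$ and failure probability $\delta/2$. Then set the weights of the replaced rows to zero. The total missing weight is at most $9\beta mk$, so the set $S=\{i:\sum_lw_{il}\ge k/2\}$ omits at most $18\beta m\le m/2$ indices.

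For $i\in S$, the partners in $G$ carry total weight at least $k/4$. Hence every unit vector $v$ satisfies
\[
\frac k4\sum_{i\in S}\ip{y_i-\bar y}v^2\le2\sum_{i,l}w_{il}\ip{a_{il}}v^2+2k\sum_{j\in G}\ip{y_j-\bar y}v^2\le Ckm\sigma^2 .
\]
Since $\sum_{i\in G}(y_i-\bar y)=0$, we have
\[
\sum_{i\in S}(y_i-\bar y)=\sum_{i\in S\setminus G}(y_i-\bar y)-\sum_{i\in G\setminus S}(y_i-\bar y).
\]
Each sum on the right has $O(\beta m)$ terms, and so has norm $O(m\sigma\sqrt\beta)$ by Cauchy--Schwarz. We output the mean of the points in $S$.

Computing the row norms takes $O(mnk)$ operations. Each of the $O(L)$ products with the difference matrix reduces to one product with the data matrix and $O(mk)$ further operations. This gives the stated running time.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
With one number of residual history per row, averaged block iterations tolerate adversarial corruption of entire equations. The price is an additive $O(\log n)$ matrix--vector products, and this order is necessary. The same iteration carries out spectral filtering at the cost, up to a constant, of one run of the power method.

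The results are asymptotic. Our proof gives a very large value of $\Lambda_0$, and hence a very small admissible $\beta$ in Theorem \ref{thm:main}. We have not tested the method numerically. It also needs an upper bound $\sigma$ on the norm of the uncorrupted rows. The lower bound concerns matrix--vector access and uses nonzero noise, although that noise may be as small as $e^{-\sqrt n}$.

It would be interesting to know whether $O(\log n)$ products suffice for a modest value of $\Lambda$, such as $4$. Another question is whether the Sobolev estimate of Lemma \ref{lem:upper} can remove the need for fresh random vectors from other algorithms that update a matrix while estimating its top eigenspace, such as solvers for packing semidefinite programs.

\end{document}
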